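# Variance-Reduced Muon with Gaussian Steps Provably Escapes Saddle Points without a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian et al. (2025) proved that variance reduction gives Muon, Scion and Gluon an expected gradient norm of $\mathcal O(N^{-1/3})$ after $N$ samples. Such a guarantee also holds at a saddle point. We strengthen it to a second-order guarantee under the same assumptions, which do not even require the Hessian to be continuous. Curvature is measured by an average of Hessians over a ball of radius $s$. After adding occasional Gaussian steps with a learned covariance, we keep the $\mathcal O(N^{-1/3})$ gradient rate and bound the negative curvature by $\tilde{\mathcal O}(N^{-1/3})$ for fixed $s$. Curvature accuracy $\gamma$ costs $\tilde{\mathcal O}(\gamma^{-3}s^{-2})$ additional samples, and we prove that these exponents are optimal. In dimension $d$, each additional sample is evaluated at $d+1$ points. A second variant uses only two gradients per sample. Its additional cost is $\tilde{\mathcal O}(\gamma^{-7}s^{-2})$, with polylogarithmic dependence on $d$ in the Euclidean case.

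## 1 INTRODUCTION

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) update each layer of a network through a linear minimization oracle (LMO) over a norm ball. Qian et al. (2025, Theorem 2) combined Gluon with the estimator of Cutkosky and Orabona (2019) and obtained $\mathcal O(\epsilon^{-3})$ complexity for finding an $\epsilon$-stationary point. The exponent matches the lower bound of Arjevani et al. (2023). We show that the same assumptions support a stronger conclusion.

The problem is

$$\min_{X\in\mathbb R^d}\ f(X):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(X)],$$

where each $f_\xi$ is continuously differentiable and $f(X^0)-\inf f\le\Delta$. As in Arjevani et al. (2023), an algorithm chooses finitely many points and receives $\nabla f_\xi$ at those points for one fresh sample $\xi$. The sample is then discarded.

**Related Work.** Khirirat et al. (2025) also obtain the first-order rate in arbitrary norms. Fradin et al. (2026) and Jiang (2026) give tight Euclidean bounds that cover heavy tails. These results concern the gradient only.

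A second line of work seeks points with $\nabla^2f\succeq-\gamma I$ (Jin et al., 2017; Allen-Zhu and Li, 2018). Fang et al. (2018) and Arjevani et al. (2020) need $\tilde{\mathcal O}(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ stochastic queries. The latter also prove an $\Omega(\epsilon^{-3}+\gamma^{-5})$ lower bound. Chen et al. (2026) report that Wu et al. removed the mixed term, and themselves obtain $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$ in a different model with sample reuse. Gratton and Toint (2021) combine general norms with Euclidean curvature, and Long et al. (2026) study saddle escape for Muon. To our knowledge, existing worst-case second-order guarantees rely on quantitative continuity of a Hessian. Isotropic smoothing provides such continuity, but introduces polynomial factors in $d$.

The closest idea to ours is the online-to-nonconvex conversion of Cutkosky et al. (2023), which removes smoothness from first-order guarantees by learning steps online. We learn the *covariance* of a step. Gaussian integration by parts then expresses the expected decrease exactly, with no Taylor remainder.

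**Contributions.**

i) Under the assumptions of Qian et al. (2025, Theorem 2), we control both the gradient and the negative curvature in the layer-wise norm. The leading first-order term is unchanged and has no logarithmic factor (Theorem 1).

ii) We obtain a second-order guarantee with their oracle of two gradients per sample. Its Euclidean complexity is polylogarithmic in $d$ (Theorem 2). Without Hessian continuity, this appears to be new even for exact gradients.

iii) We prove that the term $\gamma^{-3}s^{-2}$ is necessary for randomized algorithms, up to logarithms (Theorem 3).

## 2 GLUON-VRG

Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|$ the norm of the LMO, and $\|\cdot\|_\star$ its dual. We take $\Delta,L_0,\sigma,\delta>0$, $L_1\ge0$ and $1/0=\infty$.

**Assumption 1.** $|X|\le\|X\|\le R|X|$ for all $X$.

**Assumption 2.** For all $X,Y$,
$$\|\nabla f(X)-\nabla f(Y)\|_\star\le(L_0+L_1\|\nabla f(X)\|_\star)\|X-Y\|.$$

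**Assumption 3.** The noise $e_\xi:=\nabla f_\xi-\nabla f$ has mean zero, and
$$\mathbb E|e_\xi(X)|^2\le\sigma^2,\qquad \mathbb E|e_\xi(X)-e_\xi(Y)|^2\le\delta^2\|X-Y\|^2 .$$

Appendix A derives these from Assumptions 5–8 of Qian et al. (2025). In their notation, with $\sigma_0$ denoting their variance parameter,

$$\begin{gathered}\|X\|=\max_i\frac{\|X_i\|_{(i)}}{t_i},\qquad L_0=\sum_it_i^2L_i^0,\qquad L_1=\max_it_iL_i^1,\\ \sigma=\sqrt2\,\rho\sigma_0\sum_it_i,\qquad \delta=\sqrt2\,\rho\sum_it_i^2\delta_i .\end{gathered}\tag{1}$$

Their stationarity measure is then $\|\nabla f\|_\star$. Optimizing their Theorem 2 gives the leading complexity $(\Delta\sigma\delta+\sigma^3)/\epsilon^3$.

Put $B:=\delta+RL_0$. Let $\kappa\ge1$ satisfy

$$\mathbb E\Big\|\sum_kV_k\Big\|^2\le\kappa\sum_k\mathbb E\|V_k\|^2\tag{2}$$

for all martingale difference sequences. The value $\kappa=R^2$ always works. The layer-wise norms of Muon and Scion are spectral norms of block-diagonal matrices, so for them $\kappa=\mathcal O(\log 2d)$ (Juditsky and Nemirovski, 2008). **The notation $\tilde{\mathcal O}$ hides fixed powers of $\kappa$ and of logarithms of $d$ and the other parameters.**

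**Definition 1.** For a symmetric matrix $H$, let $\lambda(H):=\max_{\|U\|\le1}(-\langle HU,U\rangle)$. The *negative curvature at scale $s$* is

$$\lambda_s(X):=\inf_\nu\ \lambda\big(\nabla^2(f*\nu)(X)\big),$$

where $\nu$ ranges over smooth even probability densities supported in $\{\|Z\|\le s\}$.

This is a second-order analogue of Goldstein (1977) stationarity, related to the generalized Hessian of Hiriart-Urruty et al. (1984). If some unit direction has curvature at most $-\gamma$ throughout the ball, then $\lambda_s(X)\ge\gamma$.

At a local minimizer, $\lambda_s(X)=0$. Indeed, for any $a>0$, a fine mollification of $Z\mapsto\frac12(f(X+Z)+f(X-Z))+a|Z|^2$ has a local minimizer near zero. Hence $\nabla^2(f*\nu)(X)\succeq-2aI$ for some admissible $\nu$.

Our method is Gluon with variance reduction and Gaussian steps (Gluon-VRG). Its gradient estimator is the nested one of Zhou et al. (2018), in a binary-tree form as in Arora et al. (2023). The random alternation of two kinds of steps follows Arjevani et al. (2020). Parameters are listed in Section 2.1.

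> **Algorithm 1: Gluon-VRG**
>
> For $k=0,\dots,K-2$:
>
> 1. If $2^J$ divides $k$, let $M^k$ be the mean of $b_J$ stochastic gradients at $X^k$. Otherwise let $2^j$ be the largest power of two dividing $k$, and set
> $$M^k=M^{k-2^j}+\frac1{b_j}\sum_{l=1}^{b_j}\big(\nabla f_{\xi_l}(X^k)-\nabla f_{\xi_l}(X^{k-2^j})\big).$$
> 2. With probability $1-\theta$, take the Gluon step $X^{k+1}\in\arg\min_{\|X-X^k\|\le\eta}\langle M^k,X\rangle$. Otherwise set $X^{k+1}=X^k+\mathrm{Step}(X^k)$.
>
> Return $\hat X$, uniform on $X^0,\dots,X^{K-1}$.

The routine Step gathers curvature information from gradients. Fix a smooth even density $\varphi$ supported in the Euclidean unit ball, and put $\varphi_h=h^{-d}\varphi(\cdot/h)$. A *probe* at $Y$ draws $\xi\sim\mathcal D$, $z\sim\varphi_\zeta$ and $h=2^{-j}\zeta$, with $j$ uniform on $\{1,\dots,J_0\}$. It maps $0$ to $0$, and $w\ne0$ to

$$\hat A(Y)[w]:=\frac{|w|}{h}\Big(\nabla f_\xi\big(Y+z+hw/|w|\big)-\nabla f_\xi(Y+z)\Big).$$

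Define the cutoff $\chi(Z):=\min\{1,\max\{0,2-4\|Z\|/s\}\}$.

Let $\mathcal K$ be a compact convex set of positive semidefinite matrices containing $\mathcal K_0:=\operatorname{conv}\{UU^\top:\|U\|\le1\}$, such that

$$\operatorname{tr}\Sigma\le1,\qquad\mathbb E_{u\sim\mathcal N(0,\Sigma)}\|u\|^2\le\kappa\qquad(\Sigma\in\mathcal K).$$

By (2), $\mathcal K=\mathcal K_0$ is admissible. For spectral layers one may instead use the trace constraint together with the semidefinite constraints $\mathbb Eu_iu_i^\top\preceq t_i^2I$ and $\mathbb Eu_i^\top u_i\preceq t_i^2I$. These give $\mathbb E\|u\|^2=\mathcal O(\log2d)$ (Tropp, 2015, Theorem 4.1.1).

Finally, let $\Pi(\Sigma):=\arg\min_{P\in\mathcal K}\mathrm{KL}(P,\Sigma)$, where
$$\mathrm{KL}(P,\Sigma):=\operatorname{tr}(P\log P-P\log\Sigma-P+\Sigma).$$

> **Algorithm 2: Step$(X)$**
>
> Set $\Sigma_1=\Pi(I/d)$. For $t=1,\dots,T$:
>
> 1. Draw $u_t\sim\mathcal N(0,\Sigma_t)$ and $\tau_t\sim\mathrm{Unif}[0,1]$. Put $Z_t=r\sqrt{\tau_t}\,u_t$.
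> 2. With one probe, form the matrix with columns $\chi(Z_t)\hat A(X+Z_t)[e_j]$, where $e_1,\dots,e_d$ is the standard basis. Let $A_t$ be its symmetric part.
> 3. Set $\Sigma_{t+1}=\Pi\big(\exp(\log\Sigma_t-\alpha A_t-\alpha^2A_t^2)\big)$.
>
> Return $V=ru_t$, with $t$ uniform on $\{1,\dots,T\}$.

Line 3 is the matrix exponentiated gradient method (Tsuda et al., 2005), with a quadratic correction as in Steinhardt and Liang (2014).

**Theorem 1.** *Let Assumptions 1–3 hold, $0<\gamma\le B$ and $0<s\le\min\{\sigma/\delta,1/L_1\}$. There is $\Lambda=\mathcal O(\kappa\log(2\kappa B/\gamma))$ such that, for every $\epsilon>0$ with $6\Lambda L_1\epsilon\le\gamma$, Algorithms 1 and 2 give*

$$\mathbb E\|\nabla f(\hat X)\|_\star\le\epsilon,\qquad\mathbb E\lambda_s(\hat X)\le\gamma.\tag{3}$$

*The expected number of samples is at most*

$$N_1(\epsilon)+\tilde{\mathcal O}\Big(\frac{\Delta B^2}{\gamma^3s^2}\Big),\qquad N_1(\epsilon)=\mathcal O\Big(1+\frac{\Delta\sigma\delta}{\epsilon^3}+\frac{\sigma^2+\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\epsilon}\Big).$$

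*The samples drawn by Algorithm 2 are covered by the second term and are evaluated at $d+1$ points. All others are evaluated at no more than two points.*

For one spectral layer, $R=\rho$. The new term therefore carries the same factor $\rho^2$ as the leading first-order term.

### 2.1 Choices of Parameters for Gluon-VRG

Let $\gamma_0=c\gamma$ for a small absolute constant $c$, and let $C$ be a large absolute constant chosen after $c$. For Step, set

$$r=\frac{s}{C\sqrt{\kappa\log(2\kappa B/\gamma)}},\quad \zeta=\frac{r\sqrt{\gamma/B}}{CR},\quad\alpha=\frac{\gamma_0}{68\kappa B^2},\quad T=\Big\lceil\frac{\log(ed)}{\alpha\gamma_0}\Big\rceil,\quad\Lambda=\frac{s^2}{r^2}.$$

The integer $J_0$ is taken sufficiently large in terms of $d$ and the stated parameters. It affects neither the sample count nor the gradient count. For Algorithm 1, set

$$\eta=\min\Big\{\frac\epsilon{8L_0},\frac1{L_1},\frac{\gamma s^2}{\Lambda\epsilon}\Big\},\qquad\frac\theta{1-\theta}=\frac{\Lambda\eta\epsilon}{2\gamma s^2},\qquad K=\Big\lceil\frac{24\Delta}{\eta\epsilon}\Big\rceil .$$

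Put $a_j=2^j\eta$ and $a_*=\kappa\Lambda\epsilon/\gamma$. Let $J\ge0$ be the least integer with $a_J\ge\sigma/\delta$, and take

$$b_J=\Big\lceil\frac{2^{13}\sigma^2}{\epsilon^2}\Big\rceil,\qquad b_j=\Big\lceil\frac{2^{13}\delta^2}{\epsilon^2}\big(a_j^{3/2}a_J^{1/2}+Ja_ja_*\big)\Big\rceil\quad(j<J).$$

Choosing $\epsilon$ proportional to $(\Delta\sigma\delta/N)^{1/3}$, and $\gamma$ equal to $N^{-1/3}$ times a large enough power of $\log N$, gives the following.

**Corollary 1.** *Fix the problem constants and an admissible $s$. For large $N$, an expected budget of $N$ samples gives simultaneously*
$$\mathbb E\|\nabla f(\hat X)\|_\star=\mathcal O\big((\Delta\sigma\delta/N)^{1/3}\big),\qquad\mathbb E\lambda_s(\hat X)=\tilde{\mathcal O}(N^{-1/3}).$$

Any additional regularity converts $\lambda_s$ into ordinary curvature.

**Corollary 2.** *Suppose also that $f\in C^2$ and that, for some $\beta\in(0,2]$, $L_H>0$ and all $\|U\|\le1$,*
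$$\big|\langle(\nabla^2f(X+Z)+\nabla^2f(X-Z)-2\nabla^2f(X))U,U\rangle\big|\le2L_H\|Z\|^\beta .$$
*For small $\gamma$, and $\epsilon$ as in Theorem 1, we obtain $\mathbb E\|\nabla f(\hat X)\|_\star\le\epsilon$ and $\mathbb E\lambda(\nabla^2f(\hat X))\le2\gamma$ with expected sample count*
$$N_1(\epsilon)+\tilde{\mathcal O}\big(\Delta B^2L_H^{2/\beta}\gamma^{-3-2/\beta}\big).$$

Indeed, evenness of $\nu$ gives $\lambda(\nabla^2f(X))\le\lambda_s(X)+L_Hs^\beta$, and we take $s=(\gamma/L_H)^{1/\beta}$. In Muon's norm, this yields the term $\gamma^{-5}$ for a Lipschitz Hessian and $\gamma^{-4}$ for a Lipschitz third derivative.

## 3 GLUON-VRG WITH TWO GRADIENTS PER SAMPLE

We now avoid forming matrices. A stochastic power iteration (Oja, 1982) approximately applies a matrix exponential to a Gaussian vector. Carmon et al. (2019) used such vectors to sketch matrix multiplicative weights.

We describe the routine for $\|\cdot\|=|\cdot|$, so $R=\kappa=1$. For another norm, run the Euclidean routine with $(s,L_0,\delta)$ replaced by $(s/R,R^2L_0,R\delta)$. Keep $r,\zeta,\alpha,T$ from Section 2.1, and set $b=2\alpha TB$ and $n=\lceil C(bB/\gamma_0)^2\rceil$.

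> **Algorithm 3: Matrix-free Step$(X)$**
>
> For $t=1,\dots,T$:
>
> 1. A *run* draws $w_0\sim\mathcal N(0,I)$ and computes
> $$w_l=w_{l-1}-\frac{\alpha(t-1)}{2n}\chi(Z_{j_l})\hat A(X+Z_{j_l})[w_{l-1}],\qquad l=1,\dots,n.$$
> Each update uses a fresh probe and a uniform index $j_l<t$. For $t=1$, set $w_n=w_0$.
> 2. Let $\hat W$ be $2000$ times the median of $|w_n|^2$ over $\lceil C\log(2B/\gamma)\rceil$ independent runs.
> 3. From one more run, set $u_t=w_n/\hat W^{1/2}$, or $u_t=0$ if $\hat W=0$. Put $Z_t=r\sqrt{\tau_t}\,u_t$ with $\tau_t\sim\mathrm{Unif}[0,1]$, and $U_t=\chi(ru_t)\,ru_t$.
>
> Choose $U$ uniformly from $U_1,\dots,U_T$. Let $\hat D$ be the mean of $\lceil(Bs^2/(r^2\gamma_0))^2\rceil$ independent copies of
> $$\tfrac12\langle\nabla f_\xi(X+\tau U)-\nabla f_\xi(X-\tau U),U\rangle,\qquad\tau\sim\mathrm{Unif}[0,1].$$
> If $\hat D<0$, return $V=\pm U$ with a uniform sign. Otherwise return $V=0$.

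**Theorem 2.** *Let Assumptions 1–3 hold, and let $\gamma,s$ be as in Theorem 1. There is $\Lambda=\mathcal O(R^2\log(2RB/\gamma))$ such that, whenever $6\Lambda L_1\epsilon\le\gamma$, Algorithms 1 and 3 achieve (3). They use at most two gradients per sample, and the expected number of samples is at most*

$$N_1(\epsilon)+\tilde{\mathcal O}\Big(\frac{R^8\Delta B^6}{\gamma^7s^2}\Big).$$

## 4 LOWER BOUND

Consider matrices with $k$ rows, with $\|\cdot\|$ the spectral norm and $|X|=\|X\|_F/\sqrt k$. The case $k=1$ is Euclidean.

**Theorem 3.** *Fix $\Delta,L_0,\sigma,\delta>0$, $a\ge1$ and $k\ge1$, and let $L_1=0$. For all sufficiently small $\gamma$ and all $s\in[\gamma^a,\sigma/\delta]$, there is a number of columns for which the following holds. Suppose a randomized algorithm evaluates each sample at no more than $(d/\gamma)^a$ points and achieves $\mathbb E\lambda_s(\hat X)\le\gamma$ on every admissible instance. Then its worst-case expected number of samples is*

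$$\Omega_a\Big(\frac{\Delta\delta^2}{\gamma^3s^2\log^7(1/\gamma)}\Big).$$

Thus the curvature term of Theorem 1 has optimal exponents. When $RL_0=\mathcal O(\delta)$, it is also optimal in the problem constants, up to logarithms.

We do not know whether the exponent 7 in Theorem 2 can be reduced to 3. Our results are oracle bounds in exact arithmetic: the probes use very small differences, and Algorithm 2 stores $d\times d$ matrices. We make no empirical claims.

# Supplementary Materials

## A THE LAYER-WISE ASSUMPTIONS

Qian et al. (2025) assume unbiased gradients and, for each layer $i$,

$$\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star})\|X_i-Y_i\|_{(i)},\qquad\|\cdot\|_{(i)\star}\le\rho\|\cdot\|_2,$$

$$\mathbb E\|e_{\xi,i}(X)\|_2^2\le\sigma_0^2,\qquad\mathbb E\|e_{\xi,i}(X)-e_{\xi,i}(Y)\|_2^2\le\delta_i^2\|X_i-Y_i\|_{(i)}^2.$$

The dual of the norm in (1) is $\sum_it_i\|G_i\|_{(i)\star}$. Multiplying the first inequality by $t_i$ and summing gives Assumption 2. Define

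$$w_i=\frac12\Big(\frac{t_i}{\sum_jt_j}+\frac{t_i^2\delta_i}{\sum_jt_j^2\delta_j}\Big),\qquad|X|^2=\sum_i\frac{w_i\|X_i\|_2^2}{\rho^2t_i^2}.$$

By duality, $\|X_i\|_2\le\rho\|X_i\|_{(i)}$. Since $\sum_iw_i=1$, we get $|X|\le\|X\|$, and a finite $R$ exists by norm equivalence.

Rescale coordinates so that $|\cdot|$ is the standard Euclidean norm. A gradient $G$ then has squared length $\rho^2\sum_it_i^2\|G_i\|_2^2/w_i$. Bounding $w_i$ below by each of its two summands gives the two inequalities of Assumption 3, with the constants in (1).

## B PROOFS FOR GLUON-VRG

Let $L(X)=L_0+L_1\|\nabla f(X)\|_\star$. Assumption 2 gives $L(Y)\le L(X)(1+L_1\|Y-X\|)$. Call $X$ *moderate* if $L(X)\le2L_0$. Since $L_1s\le1$, a moderate $X$ satisfies

$$\|\nabla f(Y)-\nabla f(Y')\|_\star\le2L_0\big(1+\|Y-X\|/s\big)\|Y-Y'\|\qquad\text{for all }Y,Y'.\tag{4}$$

The analysis of Step uses Assumption 2 only through (4). For $Y,Y'$ within distance $s$ of $X$, it follows that

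$$\mathbb E|\nabla f_\xi(Y)-\nabla f_\xi(Y')|^2\le16B^2\|Y-Y'\|^2.\tag{5}$$

Let $\nu_0=\varphi_\zeta*\mathbb E_h\varphi_h$. This smooth even density is supported in $\{\|Z\|\le2R\zeta\}$, and $2R\zeta\le s/4$. Define

$$\tilde f=f*\nu_0,\qquad H(Z)=\chi(Z)\nabla^2\tilde f(X+Z).$$

By (4), $|\langle H(Z)U,U\rangle|\le4L_0\|U\|^2$ and $\lambda_s(X)\le4L_0$. Moreover, $H$ is Lipschitz with a constant independent of $J_0$, because the additional derivative can be placed on $\varphi_\zeta$.

The Hessians in Definition 1 form a convex set. The minimax theorem therefore gives $P\in\mathcal K_0$ with

$$\langle\nabla^2(f*\nu)(X),P\rangle\le-\lambda_s(X)\qquad\text{for every admissible }\nu.\tag{6}$$

### B.1 Three Lemmas

The first lemma shows that a probe is nearly linear. It is a quantitative differentiation argument in the spirit of Dorronsoro (1985). Constants $c_d$ depend only on $d$ and $\varphi$.

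**Lemma 1.** *Let $X$ be moderate and $\|Y-X\|\le s/2$. Associate with a probe the symmetric matrix $A(Y)=\nabla^2(f_\xi*\varphi_h)(Y+z)$. For every fixed $w$,*

$$\mathbb EA(Y)=\nabla^2\tilde f(Y),\qquad\mathbb E|A(Y)w|^2\le16B^2\|w\|^2,$$
$$\mathbb E\big|\hat A(Y)[w]-A(Y)w\big|^2\le c_dR^2B^2|w|^2/J_0.$$

*Proof.* The identity follows from Fubini's theorem after placing one derivative on $\varphi_h$. The first inequality follows from (5), by Jensen's inequality and Fatou's lemma applied to difference quotients.

For the last claim, let $|w|=1$. Choose a $1/\zeta$-Lipschitz function $\psi$ with values in $[0,1]$, equal to 1 for $|y-Y|\le2\zeta$ and to 0 for $|y-Y|\ge3\zeta$. Put
$$G(y)=\psi(y)\big(\nabla f_\xi(y)-\nabla f_\xi(Y)\big).$$
By (5), $G$ is $\mathcal O(RB)$-Lipschitz in mean square. Plancherel's theorem for its difference quotients, followed by Fatou's lemma, gives

$$\mathbb E\int|\omega|^2|\widehat G(\omega)|^2\,d\omega\le c_dR^2B^2\zeta^d.$$

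The error of the probe is obtained by applying to $G$ the Fourier multiplier

$$m_h(\omega)=\frac{e^{ih\langle\omega,w\rangle}-1}h-i\langle\omega,w\rangle\widehat\varphi(h\omega)$$

and evaluating at $Y+z$. We have $|m_h(\omega)|\le c_d\min\{h|\omega|^2,1/h\}$. Summing over dyadic $h$ gives $\sum_h|m_h(\omega)|^2\le c_d|\omega|^2$. The density of $z$ is at most $c_d\zeta^{-d}$, and each $h$ has probability $1/J_0$. Plancherel's theorem completes the proof. ∎

**Lemma 2.** *Let $X$ be moderate, let $u\sim\mathcal N(0,\Sigma)$ satisfy $\mathbb E\|u\|^2\le\kappa$, and let $Z=r\sqrt\tau\,u$ with an independent $\tau\sim\mathrm{Unif}[0,1]$. Then*

$$\mathbb Ef(X+ru)-f(X)\le\frac{r^2}2\mathbb E\langle H(Z),\Sigma\rangle+r^2\gamma_0,\qquad\mathbb E\langle H(Z),P\rangle\le-\lambda_s(X)+\gamma_0.$$

*Proof.* By (4), $\tilde f$ and its derivatives grow at most polynomially. Gaussian integration by parts gives

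$$\frac d{d\tau}\mathbb E_u\tilde f(X+r\sqrt\tau u)=\frac r{2\sqrt\tau}\mathbb E_u\langle\nabla\tilde f(X+r\sqrt\tau u),u\rangle=\frac{r^2}2\mathbb E_u\langle\nabla^2\tilde f(X+r\sqrt\tau u),\Sigma\rangle.$$

Integrating over $\tau$ yields the exact identity

$$\mathbb E\tilde f(X+ru)-\tilde f(X)=\frac{r^2}2\mathbb E\langle\nabla^2\tilde f(X+Z),\Sigma\rangle.\tag{7}$$

Since $\nu_0$ is even, $|\tilde f(Y)-f(Y)|\le L_0(1+\|Y-X\|/s)(2R\zeta)^2$. Replacing $\tilde f$ by $f$ on the left of (7) thus costs at most $12L_0R^2\zeta^2\le r^2\gamma_0/2$.

Gaussian concentration gives $\Pr(\|u\|>\sqrt\kappa(1+x))\le e^{-x^2/2}$. By the choice of $r$,

$$p_0:=\Pr(\|ru\|>s/4)\le\big(\gamma_0/(10\kappa B)\big)^2.\tag{8}$$

By (4), $|\langle\nabla^2\tilde f(X+Z),\Sigma\rangle|\le2\kappa L_0(5/4+\|Z\|/s)$, whose root mean square is at most $5\kappa L_0$. By Cauchy–Schwarz, inserting $\chi(Z)$ changes the expectation on the right of (7) by at most $5\kappa L_0\sqrt{p_0}\le\gamma_0$. This proves the first inequality.

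For $\|Z\|\le s/2$, the density $\frac12(\nu_0(\cdot-Z)+\nu_0(\cdot+Z))$ is admissible. Symmetry of $Z$ and (6) give

$$\mathbb E\langle H(Z),P\rangle\le-\lambda_s(X)\,\mathbb E\chi(Z)\le-\lambda_s(X)+4L_0p_0\le-\lambda_s(X)+\gamma_0.\qquad∎$$

**Lemma 3.** *Suppose Step uses at most $N_S$ samples and, at every $X$, returns $V$ with $\mathbb EV=0$ and $\mathbb E\|V\|^2\le s^2$. Suppose also that, for some $\Lambda\ge1$ and every moderate $X$,*

$$\mathbb Ef(X+V)\le f(X)-\frac{s^2}{2\Lambda}\Big(\lambda_s(X)-\frac\gamma4\Big).\tag{9}$$

*If $6\Lambda L_1\epsilon\le\gamma$, then Algorithm 1 achieves (3) with expected sample count at most*

$$N_1(\epsilon)+\mathcal O\Big(\frac{\Lambda\Delta(1+N_S)}{\gamma s^2}+\frac{(\kappa\Lambda J^2)^3\Delta\delta^2}{\gamma^3s^2}\Big).$$

*Proof.* **Estimation error.** Over $2^j$ iterations, the Gluon steps have total length at most $a_j$. The other steps are martingale differences. By (2), their sum has mean squared norm at most $\kappa2^j\theta s^2\le a_ja_*$. Hence

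$$\mathbb E\|X^k-X^{k-2^j}\|^2\le2a_j(a_j+a_*).$$

Unrolling $M^k$ uses at most one batch from each level. Each batch error has mean zero given the past, so these errors are orthogonal. Therefore

$$\begin{aligned}\mathbb E|M^k-\nabla f(X^k)|^2&\le\frac{\sigma^2}{b_J}+\sum_{j<J}\frac{2\delta^2a_j(a_j+a_*)}{b_j}\\&\le\frac{\epsilon^2}{2^{13}}\Big(1+2\sum_{j<J}\big(2^{(j-J)/2}+J^{-1}\big)\Big)\le\frac{\epsilon^2}{2^{10}}.\end{aligned}$$

In particular, $\mathbb E\|M^k-\nabla f(X^k)\|_\star\le\epsilon/32$.

**Descent.** Write $g_k=\|\nabla f(X^k)\|_\star$. By Assumption 2 and $\eta L_1\le1$, a Gluon step satisfies

$$f(X^{k+1})-f(X^k)\le-\frac\eta2g_k+2\eta\|M^k-\nabla f(X^k)\|_\star+\frac{L_0\eta^2}2.$$

If $X^k$ is not moderate, then $L(X^k)\le2L_1g_k$. In that case Step increases $f$ by at most $L_1s^2g_k$ in expectation, and $\lambda_s(X^k)\le4L_1g_k$. Thus (9) holds at every iterate after adding $3L_1s^2g_k$ to its right side.

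The parameters satisfy $\theta\le1/3$ and

$$\frac{\theta s^2}{2\Lambda}=\frac{(1-\theta)\eta\epsilon}{4\gamma},\qquad3\theta L_1s^2\le\frac{(1-\theta)\eta}4.$$

Combining the two kinds of steps gives

$$\mathbb E[f(X^{k+1})-f(X^k)]\le\frac{(1-\theta)\eta\epsilon}4\,\mathbb E\Big[\frac34-\frac{g_k}\epsilon-\frac{\lambda_s(X^k)}\gamma\Big].$$

Sum over $k<K$, where the last step is taken only in the analysis. We obtain

$$\mathbb E\Big[\frac{\|\nabla f(\hat X)\|_\star}\epsilon+\frac{\lambda_s(\hat X)}\gamma\Big]\le\frac34+\frac{6\Delta}{K\eta\epsilon}\le1.$$

Both terms are nonnegative, so (3) follows.

**Cost.** We have $(K-1)\eta\le24\Delta/\epsilon$, and so

$$K=\mathcal O\Big(1+\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}\epsilon+\frac{\Lambda\Delta}{\gamma s^2}\Big).$$

The expected number of calls to Step is $\theta(K-1)\le12\Lambda\Delta/(\gamma s^2)$. Apart from the first batch, level $j\le J$ is used at most $(K-1)2^{-j}$ times. Also $a_J\le2\sigma/\delta$ when $J>0$. The estimator therefore uses

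$$\mathcal O\Big(K+\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\sigma\delta}{\epsilon^3}+\frac{\kappa\Lambda J^2\Delta\delta^2}{\epsilon^2\gamma}\Big)$$

samples. The last term equals $x^{2/3}y^{1/3}\le x+y$, where

$$x=\frac{\Delta\sigma\delta}{\epsilon^3},\qquad y=\frac{(\kappa\Lambda J^2)^3\Delta\delta^4}{\sigma^2\gamma^3}.$$

Using $s\le\sigma/\delta$ finishes the proof. ∎

### B.2 Proof of Theorem 1

At every $X$, Algorithm 2 returns $V$ with $\mathbb EV=0$ and $\mathbb E\|V\|^2\le r^2\kappa\le s^2$. Now let $X$ be moderate.

The set $\mathcal K$ contains $I/(dR^2)$, so all $\Sigma_t$ are positive definite. For every real $x$,

$$e^{-x-x^2}\le(1+x+x^2)^{-1}\le1-x+x^2.$$

Combine this with the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ and the projection inequality $\mathrm{KL}(P,\Pi(\Sigma))\le\mathrm{KL}(P,\Sigma)$. The result is

$$\mathrm{KL}(P,\Sigma_{t+1})-\mathrm{KL}(P,\Sigma_t)\le\alpha\langle A_t,P-\Sigma_t\rangle+\alpha^2\langle A_t^2,P+\Sigma_t\rangle.$$

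Since $\mathrm{KL}(P,\Sigma_1)\le\mathrm{KL}(P,I/d)\le\log(ed)$, summation gives

$$\frac1T\sum_t\langle A_t,\Sigma_t-P\rangle\le\gamma_0+\frac\alpha T\sum_t\langle A_t^2,P+\Sigma_t\rangle.\tag{10}$$

By Lemma 1, for large $J_0$ we have $\mathbb E\|A_t-\chi(Z_t)A(X+Z_t)\|_F^2\le\gamma_0^2$. Let $\Sigma\in\{P,\Sigma_t\}$. This matrix is fixed before the probe is drawn. Also $\langle A^2,\Sigma\rangle=\mathbb E_{u'}|Au'|^2$ for an independent $u'\sim\mathcal N(0,\Sigma)$. Lemma 1 then gives

$$|\mathbb E\langle A_t-H(Z_t),\Sigma\rangle|\le\gamma_0,\qquad\mathbb E\langle A_t^2,\Sigma\rangle\le32\kappa B^2+2\gamma_0^2\le34\kappa B^2.$$

Taking expectations in (10),

$$\frac1T\sum_t\mathbb E\langle H(Z_t),\Sigma_t-P\rangle\le4\gamma_0.$$

Apply both parts of Lemma 2, conditionally on the rounds before $t$. This yields

$$\mathbb Ef(X+V)-f(X)\le\frac{r^2}2\big(-\lambda_s(X)+7\gamma_0\big).$$

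For $c\le1/28$, this is (9) with $\Lambda=s^2/r^2$. Lemma 3 with $N_S=T=\mathcal O(\kappa B^2\log(ed)/\gamma^2)$ proves the theorem. ∎

## C PROOFS FOR GLUON-VRG WITH TWO GRADIENTS PER SAMPLE

### C.1 A Technical Lemma

**Lemma 4.** *Let $E\succeq I/2$. Let $N_1,\dots,N_n$ be independent symmetric matrices with $\mathbb EN_l=0$ and $\mathbb EN_l^2\preceq v^2I$. Then $\hat E=(E+N_n)\cdots(E+N_1)$ satisfies*

$$\mathbb E\|\hat E-E^n\|_F^2\le\big((1+4v^2)^n-1\big)\|E^n\|_F^2.$$

*Proof.* Let $Q_0=I$ and $Q_l=EQ_{l-1}E+\mathbb E[N_lQ_{l-1}N_l]$. Then $Q_n=\mathbb E\hat E\hat E^\top$.

The map $Q\mapsto v^{-2}\mathbb E[N_lQN_l]$ is positive and self-adjoint, and sends $I$ to a matrix at most $I$. For $Q\succeq0$, the eigenvalues of the image are therefore a doubly substochastic transform of those of $Q$. Hence the map increases no Schatten norm $\|Q\|_{S_p}$ with $p\ge1$.

Put $p_l=n/l$, with $p_0=\infty$. Hölder's inequality and $\|E\|_{S_{2n}}^2\ge d^{1/n}/4$ give

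$$\|Q_l\|_{S_{p_l}}\le\big(\|E\|_{S_{2n}}^2+v^2d^{1/n}\big)\|Q_{l-1}\|_{S_{p_{l-1}}}\le(1+4v^2)\|E\|_{S_{2n}}^2\|Q_{l-1}\|_{S_{p_{l-1}}}.$$

Thus $\operatorname{tr}Q_n\le(1+4v^2)^n\|E^n\|_F^2$. Subtract $\|\mathbb E\hat E\|_F^2=\|E^n\|_F^2$. ∎

### C.2 Proof of Theorem 2

First consider the Euclidean norm. The output is always symmetric, with $|V|\le s/2$. Let $X$ be moderate, and define

$$D(U)=\tfrac12\big(f(X+U)+f(X-U)\big)-f(X).$$

By (4), $|D(U)|\le L_0|U|^2$.

**The final test.** Each term of $\hat D$ has mean $D(U)$. By (5), its second moment is at most $B^2s^4$. Hence $\mathbb E|\hat D-D(U)|\le r^2\gamma_0$. Since $D\,\mathbf 1\{\hat D<0\}\le\min\{D,0\}+|\hat D-D|$,

$$\mathbb Ef(X+V)-f(X)\le\frac1T\sum_t\mathbb E\min\{D(U_t),0\}+r^2\gamma_0.\tag{11}$$

If $\lambda_s(X)=0$, this already gives (15) below. Otherwise we may scale up $P$ in (6) so that $\operatorname{tr}P=1$.

**Regret.** Put
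$$H_t=H(Z_t),\quad S_t=\alpha\sum_{j<t}H_j,\quad W_t=\operatorname{tr}e^{-S_t},\quad\Sigma_t=e^{-S_t}/W_t.$$
Since $\|H_t\|_{\rm op}\le4B$, Golden–Thompson gives $\log(W_{t+1}/W_t)\le-\alpha\langle H_t,\Sigma_t\rangle+16\alpha^2B^2$. Also $W_1=d$ and $\log W_{T+1}\ge-\langle S_{T+1},P\rangle$. On every sample path, therefore,

$$\frac1T\sum_t\langle H_t,\Sigma_t-P\rangle\le2\gamma_0.\tag{12}$$

**One round with exact products.** Condition on the rounds before $t$. For now, replace $\hat A$ in round $t$ by the matrices $A$ of Lemma 1. A run then returns $\hat Ew_0$, where $\hat E$ is independent of $w_0$.

Lemma 4 applies with $E=I-S_t/(2n)$ and $v=b/n$. Since $\|S_t/2\|_{\rm op}\le b$, the eigenvalues of $E^n$ and $e^{-S_t/2}$ agree up to factors $1+\mathcal O(b^2/n)$. With $\vartheta=\gamma_0/(100B)$, the choice of $n$ gives

$$\mathbb E\|\hat E-e^{-S_t/2}\|_F^2\le\vartheta^2W_t,\qquad\mathbb E\|\hat E\hat E^\top/W_t-\Sigma_t\|_{S_1}\le3\vartheta.\tag{13}$$

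In particular, $\|\hat E\|_F^2\in[W_t/4,4W_t]$ with probability at least $1-4\vartheta^2$.

For a centered Gaussian $w$ with $\mathbb E|w|^2=1$, we have $\Pr(|w|^2\ge100)\le0.01$ and

$$\Pr(|w|^2\le0.01)\le e^{1/2}\,\mathbb Ee^{-50|w|^2}\le\sqrt{e/101}<0.17.$$

A run thus gives $|w_n|^2\in[W_t/400,400W_t]$ with probability at least $0.8$. We will use only the weaker statement with the interval $[W_t/500,500W_t]$ and probability $3/4$.

Let $\mathcal G$ be the event that $\hat W\in[4W_t,10^6W_t]$ and that the last run has $\|\hat E\|_F^2\le4W_t$. Hoeffding's inequality for the median gives $\Pr(\mathcal G^c)\le\vartheta$.

Condition further on $(\hat W,\hat E)$ in $\mathcal G$. Then $u_t$ is Gaussian with covariance $\hat E\hat E^\top/\hat W$, whose trace is at most one. Let $y$ be the conditional mean of $\langle H_t,\hat E\hat E^\top/W_t\rangle$. By (8), replacing $D(ru_t)$ with $D(U_t)$ changes the mean by at most $2L_0r^2\sqrt{3p_0}\le r^2\gamma_0$. Lemma 2 now gives

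$$\mathbb E[D(U_t)\mid\hat W,\hat E]\le\frac{r^2W_t}{2\hat W}\,y+2r^2\gamma_0.$$

For $\omega\ge10^{-6}$ and any real $y$, we have $\min\{\omega y,0\}\le10^{-6}y$. By (13),
$$\mathbb E[y\mathbf 1_{\mathcal G}]\le\mathbb E\langle H_t,\Sigma_t\rangle+16B\vartheta.$$
Use Jensen's inequality on $\mathcal G$, and $\min\{D,0\}\le0$ outside it. Together with the second part of Lemma 2, this gives

$$\begin{aligned}\mathbb E\min\{D(U_t),0\}&\le\frac{10^{-6}r^2}2\mathbb E\langle H_t,\Sigma_t\rangle+3r^2\gamma_0,\\ \mathbb E\langle H_t,P\rangle&\le-\lambda_s(X)+2\gamma_0.\end{aligned}\tag{14}$$

**Actual probes.** Couple an actual run $w'_l$ with the exact run $w_l$ by using the same randomness. Each probe is independent of the vector to which it is applied. Lemma 1 gives

$$\|w'_l-w_l\|_{L^2}\le(1+b/n)\|w'_{l-1}-w_{l-1}\|_{L^2}+c_dJ_0^{-1/2}\|w'_{l-1}\|_{L^2}.$$

Hence $\|w'_n-w_n\|_{L^2}\to0$ as $J_0\to\infty$, uniformly over instances and histories. Since $W_t\ge e^{-2b}$, the weaker statement about $|w_n|^2$ holds for actual runs once $J_0$ is large. The argument above therefore applies with the actual $\hat W$.

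The functions $H$ and $Z\mapsto D(\chi(Z)Z)$ are Lipschitz, with constants independent of $J_0$. Replacing the last exact run by the actual one thus changes the expectations on $\mathcal G$ by an arbitrarily small amount. Outside $\mathcal G$ we used only $\|H_t\|_{\rm op}\le4B$ and $\min\{D,0\}\le0$. So (14) holds for Algorithm 3 with its error terms doubled.

**Conclusion.** Combining (11), (12) and (14),

$$\mathbb Ef(X+V)-f(X)\le-\frac{10^{-6}r^2}2\lambda_s(X)+8r^2\gamma_0.\tag{15}$$

For small $c$, this is (9) with $\Lambda=10^6s^2/r^2$. The routine uses $N_S=\tilde{\mathcal O}(Tn)=\tilde{\mathcal O}(B^6/\gamma^6)$ samples.

For a general norm, (4) and Assumption 3 imply their Euclidean versions with parameters $(s/R,R^2L_0,R\delta)$. This replaces $B$ by $RB$. By Assumption 1, the Euclidean curvature at scale $s/R$ is at least $\lambda_s(X)$, and $\|V\|\le s$. Thus (9) holds with

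$$\Lambda=\mathcal O\big(R^2\log(2RB/\gamma)\big),\qquad N_S=\tilde{\mathcal O}(R^6B^6/\gamma^6).$$

Lemma 3 completes the proof. ∎

## D PROOF OF THEOREM 3

We adapt the probabilistic chain method of Arjevani et al. (2020, 2023), hiding each link by random phases. First let $k=1$.

**Construction.** Let $w(y)=\sqrt{0.01+\sin^2y}$, which takes values in $[0.1,1.01]$. Direct differentiation gives $w''=-w+0.0101/w^3$. Thus $w''\le-1/5$ wherever $w\ge0.4$.

Let $\Gamma_u^v$ be a smooth nonincreasing function equal to 1 on $(-\infty,u]$ and to 0 on $[v,\infty)$. Take $n$ blocks of $m\ge20$ coordinates, and independent phases $\omega_{t,i}$ uniform on $[0,\pi]$. Set $\phi_0=0$ and, for $1\le t\le n$,

$$\phi_t(x)=\frac1m\sum_iw(x_{t,i}-\omega_{t,i}),\quad F_t=\Gamma_{0.45}^{0.5}(\phi_{t-1})(\phi_t-2),\quad\Theta_t=\Gamma_0^1\Big(\sum_{l\ge t}\Gamma_{0.55}^{0.6}(\phi_l)^2\Big).$$

For $\xi\sim\mathrm{Bernoulli}(q)$, define

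$$F=\sum_tF_t,\qquad G=\sum_tF_t\Theta_t,\qquad F_\xi=F+(\xi/q-1)G.$$

We have $-2n\le F\le0$. Each block appears in at most two terms of $F$. Its second and third derivatives therefore have operator norm at most an absolute constant $C_0\ge1$.

Given $x$, let $t\le n$ be the largest index with $\phi_{t-1}(x)\le0.5$. Near $x$, $F_l=0$ for $l>t$ and $\Theta_l=0$ for $l<t$, so $G=F_t\Theta_t$. The sum $S$ inside $\Theta_t$ has a bounded block-diagonal Hessian and satisfies $|\nabla S|^2=\mathcal O(S)$. The derivatives of $\Gamma_0^1$ vanish for $S\ge1$. After enlarging $C_0$, it therefore also bounds the first two derivatives of $G$.

**Curvature.** Suppose $\phi_n(x)>0.45$, and let $t$ be the first index with $\phi_t(x)>0.45$. Regard $F$ as a function of $\phi_1,\dots,\phi_n$. Then

$$\partial F/\partial\phi_t=1+(\Gamma_{0.45}^{0.5})'(\phi_t)(\phi_{t+1}-2)\ge1,$$

where the second term is absent for $t=n$. At least two coordinates of block $t$ have $w\ge0.4$, since otherwise $\phi_t\le0.4+0.61/m<0.45$. Choose a unit vector $u$ supported on two such coordinates and orthogonal to $\nabla\phi_t$. Then

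$$\langle\nabla^2F(x)u,u\rangle=\frac{\partial F}{\partial\phi_t}\langle\nabla^2\phi_t(x)u,u\rangle\le-\frac1{5m}.\tag{16}$$

**Information.** Let $t<n$ count the previous samples with $\xi=1$. Call a query *exceptional* if $\phi_l\le0.6$ there for some $l>t$. Near any other query, $F_\xi$ equals $(\xi/q)F_{t+1}$ plus a function determined by $\xi$ and the phases of the first $t$ blocks.

Consider a simulated oracle that always answers by this formula. It agrees with the true oracle until the first exceptional query. In the simulation, given the previous values of $\xi$, each query is independent of the phases beyond block $t$. The mean of $w$ over a period is at least $2/\pi>0.63$. By Hoeffding's inequality, each query is exceptional with probability at most $ne^{-c_1m}$, for an absolute $c_1>0$.

Let $N=\lfloor n/(8q)\rfloor$, and allow $Q$ queries per sample. Treat the output as one further query. Suppose that

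$$(NQ+1)\,n\,e^{-c_1m}\le1/8.\tag{17}$$

The counter reaches $n$ within $N$ samples with probability at most $1/8$. An algorithm with expected sample count at most $N/8$ exceeds $N$ samples with probability at most $1/8$. Its output therefore has $\phi_n>0.6$ with probability at least $5/8$.

**Scaling.** Take $f_\xi(X)=\mu\ell^2F_\xi(X/\ell)$, where

$$\mu=20m\gamma,\qquad\ell=10C_0ms,\qquad n=\Big\lfloor\frac\Delta{2\mu\ell^2}\Big\rfloor,\qquad q=\Big(\frac{10C_0^2m\mu}\delta\Big)^2.$$

Choose $m=\lceil C_a\log(1/\gamma)\rceil$, with $C_a$ large in terms of $a$. For small $\gamma$ we have $n\ge1$, $q\le1/16$ and $C_0\mu\le L_0$. Condition (17) also holds, because $n$, $N$ and $Q$ are polynomially bounded in $1/\gamma$.

The initial gap is at most $\Delta$. Assumption 3 holds because $C_0^2\mu^2\ell^2/q\le\sigma^2$ and $C_0^2\mu^2/q\le\delta^2$. The Hessian of $f$ is $C_0\mu/\ell$-Lipschitz. Wherever (16) applies,

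$$\lambda_s(X)\ge\frac\mu{5m}-\frac{C_0\mu s}\ell=2\gamma.$$

Hence $\mathbb E\lambda_s(\hat X)\ge5\gamma/4$ for some choice of phases. An algorithm that achieves accuracy $\gamma$ must therefore use more than $N/8=\Omega(\Delta\delta^2/(m^7\gamma^3s^2))$ samples in expectation.

For $k>1$, the map $x\mapsto I_k\otimes x^\top$ is an isometry for both $|\cdot|$ and the spectral norm. Compose the instance with the orthogonal projection onto the image of this map. The projection has norm one from $\|\cdot\|$ to $|\cdot|$, and $\|\cdot\|_\star\le|\cdot|$. The assumptions, the curvature bound and the information argument therefore carry over. ∎
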